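# The Complexity of SGD Stability Modulo Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) can be stable at one parametrization of a ReLU network and unstable at a rescaled copy. We study the largest learning rate at which *some* point of the rescaling orbit is mean-square linearly stable, and determine how well it can be approximated. Consider a two-layer network with $n$ samples, batch size $B$, and squared input norms within a ratio $\chi$, and put $\Gamma=\min\{(\chi n)^{1/3},(n/B)^{1/2}\}$. A convex program, based on one-step stability, finds a representative whose critical learning rate is within a factor $5\Gamma$ of the best. Improving the exponent is NP-hard, and under the Exponential Time Hypothesis the factor is optimal up to $O(\log^7 n)$. For normalized inputs and fixed batch size the optimal exponent is therefore $1/3$, whereas the flattest representative can lose a factor of order $\sqrt n$. We also show that the stable part of an orbit can be disconnected, and that mean-square stability bounds the input gradient at every training point.

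## 1 Introduction

Linear stability is a standard tool for describing which interpolating solutions SGD can retain at a given learning rate [12,13,17]. Miyagawa [1] develops it on the quotient of parameter space by function-preserving symmetries. After fixing a Riemannian metric on the quotient, that paper derives flatness, input smoothness and generalization from a one-step stability condition. Two issues arise when this theory is compared with ordinary SGD.

The first concerns the metric. Positive rescaling is not an isometry, so each representative of a network induces its own metric on the quotient tangent space. The network can be retained if at least one representative is stable. For full-batch gradient descent, finding the best representative is a convex problem, and one might expect the same for SGD.

The second concerns the stability condition. One-step stability forbids any increase of the expected squared displacement. Mean-square stability only requires it to stay bounded. The first condition is easier to use, but it rejects some stable solutions. We therefore ask: *How well can one determine the largest learning rate at which a symmetry class contains a stable point, and how much does the one-step condition lose?*

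For two-layer ReLU networks, both parts have the same answer up to logarithms:
$$
\Gamma=\min\{(\chi n)^{1/3},\ (n/B)^{1/2}\}.
$$

We first show that a mean-square stable point can be rescaled to be one-step stable at a learning rate smaller by at most $4\Gamma$. The square root in $\Gamma$ holds for every model. The cube root uses the symmetry, together with the fact that the gradient of a ReLU unit is either zero or bounded away from zero. The one-step condition is convex along the orbit, so this gives a polynomial-time algorithm.

We then show that no efficient method does substantially better. We encode a Boolean formula in a network with one unusually large sample gradient. A satisfying assignment gives a rescaling under which the other samples damp this gradient. If there is no satisfying assignment, a large component of it is orthogonal to all other gradients under every rescaling.

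Thus the one-step condition of [1], optimized over the orbit, attains the best exponent possible for a polynomial-time certificate of stability, unless P = NP.

## 2 Related Work

### 2.1 Mean-square Stability of SGD

For $B=1$, the one-step condition is, up to a constant, the step-size condition of Bach and Moulines [2]. Défossez and Bach [4] introduced a sharper condition on symmetric matrices. Ma and Ying [12] studied moment stability and its consequences for input smoothness, and Wu and Su [17] derived bounds on the Hessian trace. Mulayoff and Michaeli [13] found the exact mean-square threshold for every batch size. Prop. 1 below restates these facts in the form we need.

These thresholds concern one fixed parameter, where they are eigenvalue problems. Our subject is their optimization over an orbit.

### 2.2 Symmetry and the Choice of a Representative

Dinh et al. [5] observed that rescaling changes sharpness. Ibayashi et al. [9] minimize the Hessian trace over layerwise rescalings, and Lebeurrier et al. [11] choose rescalings as preconditioners. Calling a function stable when some parametrization of it is stable follows Mulayoff, Michaeli and Soudry [14] and Nacson et al. [15]. Their criteria use the top Hessian eigenvalue, which gives only a necessary condition for SGD.

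The closest recent result is due to Fang, Calhoun and Bi [6]. For linear networks, they find the largest stable step size of full-batch gradient descent over all factorizations, as the value of a convex problem. We are not aware of an earlier approximation guarantee or hardness result for the corresponding SGD problem.

## 3 Preliminaries

Let
$$
f_\theta(x)=\sum_{r=1}^m v_r\,\mathrm{ReLU}(w_r^\top x)
$$
interpolate $n$ samples $(x_i,y_i)$ under the square loss. Assume that $v_r\ne0$ and $w_r^\top x_i\neq0$ for all $r,i$. Units that are inactive on all samples play no role and are discarded. Put $\rho=\min_i\|x_i\|$, and let $\chi\ge1$ satisfy $\max_i\|x_i\|^2\le\chi\rho^2$.

The group $G=(0,\infty)^m$ acts by $t\cdot\theta=(t_r^{-1/2}v_r,\ t_r^{1/2}w_r)_r$ and preserves $f_\theta$. Let $a_i=\nabla_\theta f_\theta(x_i)$. At $t\cdot\theta$, the block of $a_i$ belonging to unit $r$ is
$$
a_{ir}(t\cdot\theta)=\mathbf 1[w_r^\top x_i>0]\,\bigl(t_r^{1/2}\,w_r^\top x_i,\ \ t_r^{-1/2}\,v_rx_i\bigr). \tag{1}
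$$
The loss Hessian is $H=\frac1n\sum_i a_ia_i^\top$. We write $\lambda=\lambda_{\max}(H)$ and $R=\max_i\|a_i\|^2$.

As in [1], batches $I=(i_1,\dots,i_B)$ are drawn independently and with replacement. We assume $1\le B\le n$. Linearized SGD with learning rate $\eta$ is
$$
\xi_{k+1}=M_{I_k}\xi_k,\qquad M_I=\mathrm{Id}-\eta A_I,\qquad A_I=\frac1B\sum_{b=1}^Ba_{i_b}a_{i_b}^\top .
$$

**Definition 1 (Stability of a representative).** The point $\theta$ is *mean-square stable* if $\sup_k\mathbb E\|\xi_k\|^2<\infty$ for every $\xi_0$. It is *one-step stable* if $\mathbb E\|M_I\xi\|^2\le\|\xi\|^2$ for every $\xi$.

Let $S_B(\theta)$ and $U_B(\theta)$ be the least constants such that
$$
\mathbb E\,\mathrm{Tr}(A_IYA_IY)\le S_B\,\mathrm{Tr}(HY^2)\ \text{ for all symmetric }Y,
\qquad
\mathbb E A_I^2\preceq U_B\,H. \tag{2}
$$
In particular, $S_1$ is the least constant in
$$
\sum_i(a_i^\top Ya_i)^2\le S_1\sum_i\|Ya_i\|^2. \tag{3}
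$$

**Proposition 1 (Thresholds at a representative; cf. [4,13,17]).** Mean-square stability is equivalent to $\eta S_B\le2$, and one-step stability is equivalent to $\eta U_B\le2$. Moreover, $\mathrm{Tr}\,H\le S_1$ and
$$
\max\Bigl\{\lambda,\frac{S_1}B\Bigr\}\le S_B\le\lambda+\frac{S_1}B,
\qquad
S_B\le U_B\le\Bigl(1-\frac1B\Bigr)\lambda+\frac RB. \tag{4}
$$
See Appendix A.1.

*Relation to the quotient.* The vectors $a_i$ are orthogonal to the orbit of $\theta$. The quotient map identifies the orthogonal complement of the orbit with the tangent space at $[\theta]$, and so induces an inner product $g^\theta$ there. Under this identification, the recursion above is the quotient linearized SGD of [1] for $g^\theta$, and $\mathrm{Tr}\,H$ is its quotient flatness. Optimizing over representatives removes the choice of metric.

**Definition 2 (Orbit thresholds).**
$$
S^Q([\theta])=\inf_{t\in G}S_B(t\cdot\theta),\qquad U^Q([\theta])=\inf_{t\in G}U_B(t\cdot\theta).
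$$

By Prop. 1, $2/S^Q$ is the supremum of the learning rates at which the orbit contains a mean-square stable point.

## 4 Orbit Stability Implies One-step Stability at a Smaller Learning Rate

Mean-square stability bounds the average of $\|a_i\|^2$ by $2B/\eta$. By (4), one-step stability follows once we control their maximum and $\lambda$. An explicit rescaling does both.

**Theorem 1 (Uniform gradient bound after rescaling).** Let $\kappa=(\chi n)^{1/3}$. For every $\theta$ there is $t\in[\kappa^{-1},1]^m$ such that
$$
R(t\cdot\theta)\le3\kappa\,S_1(\theta),\qquad \lambda(t\cdot\theta)\le\kappa\,\lambda(\theta).
$$
See Appendix A.2.

This rescaling only shrinks the first-layer matrix $W$, whose rows are the $w_r$. It can therefore be combined with the chain-rule argument of [1,12].

**Corollary 1 (Input smoothness at every training point).** If $\theta$ is mean-square stable, then
$$
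\max_i\|\nabla_xf_\theta(x_i)\|^2\le 3(\chi n)^{1/3}\,\frac{\|W\|_{\rm op}^2}{\rho^2}\,\frac{2B}{\eta}.
$$
See Appendix A.2.

Passing from the averaged bound of [1] to a maximum costs a factor $n$. The higher-moment bounds there require stronger stability and involve the quotient dimension. Cor. 1 uses second moments only and has no dimension factor.

### 4.1 The One-step Relaxation and Its Approximation Ratio

**Theorem 2 (One-step stability approximates orbit stability).** For every network as in Sect. 3,
$$
S^Q\le U^Q\le\min\Bigl\{4(\chi n)^{1/3},\ 1+\tfrac12\sqrt{n/B}\Bigr\}\,S^Q\le4\Gamma S^Q .
$$
The function $t\mapsto U_B(t\cdot\theta)$ is convex both in $t$ and in $\log t$. Given rational data and weights, one can find in polynomial time a rescaling $t$ with
$$
S_B(t\cdot\theta)\le U_B(t\cdot\theta)\le5\Gamma S^Q.
$$
See Appendix A.3.

The guarantee does not depend on the width or the input dimension. For inputs on a sphere, it is of order $n^{1/3}$ when $B\le n^{1/3}$ and of order $\sqrt{n/B}$ for larger batches.

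### 4.2 Comparison with the Flattest Representative

A simpler rule is to choose the point $\theta_\flat$ of the orbit with the least Hessian trace.

**Proposition 2 (Stability of the flattest representative).** We always have
$$
S_B(\theta_\flat)\le\sqrt{n+B-1}\;S^Q.
$$
For all $B\le n$, there is a one-unit network with orthonormal inputs for which $S_B(\theta_\flat)\ge\frac17\sqrt n\,U^Q\ge\frac17\sqrt n\,S^Q$. See Appendix A.4.

The worst-case loss of this rule is thus of order $\sqrt n$. Neither normalized inputs nor large batches reduce it.

## 5 A Better Exponent Implies P = NP

An instance $\Phi$ of positive 1-in-3-SAT consists of $N\ge1$ Boolean variables and a family of clauses, each a set of three variables. It is satisfiable if some assignment makes exactly one variable true in each clause. Deciding this is NP-complete [7,16]. Let $P$ be one plus the total number of variables and clauses, and put $\ell=\log_2\Gamma$.

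**Theorem 3 (Encoding a formula in an orbit).** Let $n,B,\chi$ be positive integers with $\Gamma>8\sqrt P$. In time polynomial in $n$, one can construct a rational interpolating network on $n$ linearly independent inputs, with squared norms within ratio $\chi$, such that
$$
\begin{aligned}
\Phi\text{ satisfiable}&\ \Longrightarrow\ S^Q\le42\,P^2\ell^2,\\
\Phi\text{ unsatisfiable}&\ \Longrightarrow\ S^Q\ge\frac{\Gamma}{64\,P^{1/2}\ell^{3/2}} .
\end{aligned}
$$
See Appendix A.5.

The construction has one large gradient $a_0$. By (3), $S_1$ is at least the squared distance from $a_0$ to the span of the other gradients. In the other direction, $a_0$ is harmless if it has a sequence of approximations from that span in which the error halves whenever the coefficients double. We use one copy of $\Phi$ for each approximation. The rescaling of a unit acts as a Boolean switch, since by (1) it can suppress either of the unit's two gradient blocks, but only by enlarging the other.

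**Theorem 4 (Optimality of the approximation ratio).** Fix rationals $\beta\in[0,1)$ and $\zeta\ge0$, and put
$$
\alpha=\min\Bigl\{\frac{1+\zeta}3,\ \frac{1-\beta}2\Bigr\}.
$$
Consider instances with $B=\lfloor n^\beta\rfloor$ and $\chi\le n^\zeta$.

1. $S^Q$ can be approximated within a factor $O(n^\alpha)$ in polynomial time.
2. For every $\varepsilon\in(0,\alpha)$, approximating $S^Q$ within $n^{\alpha-\varepsilon}$ is NP-hard.
3. Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates $S^Q$ within $n^\alpha/\log^7n$ for all large $n$.

See Appendix A.6.

For single-sample SGD, the optimal exponent is $1/3$ on inputs of equal norm and $1/2$ on arbitrary inputs. The hardness comes from sampling noise. The full-batch threshold is governed by $\lambda(t\cdot\theta)$, which is convex in $t$.

The same construction gives statements that need no complexity assumption.

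**Theorem 5 (Geometry of the stable set).** There is an absolute constant $c>0$ with the following property. For all positive integers $n,B,\chi$ with $\Gamma$ sufficiently large, each statement below holds for some network with these parameters.

1. $U^Q\ge c\,\Gamma\ell^{-5/2}\,S^Q$.
2. For some representative $\theta$ and some $t\in G$,
$$
S_B(\theta)\ge c\,\Gamma\ell^{-7/2}\max\{S_B(t\cdot\theta),\ S_B(t^{-1}\cdot\theta)\}.
$$
3. The set of $t\in G$ for which $t\cdot\theta$ is mean-square stable is disconnected, for all $\eta$ in an interval whose endpoints have ratio at least $c\,\Gamma^{1/2}\ell^{-1/4}$.

See Appendix A.7.

Part 1 shows that the comparison in Thm. 2 is sharp up to logarithms. Part 2 limits every sharpness measure $\Psi$ whose sublevel sets are convex in $\log t$: a comparison $S_B\le\Psi\le CS_B$ on the orbit forces $C\ge c\,\Gamma\ell^{-7/2}$. This covers the Hessian trace, the top eigenvalue, and the moments of the gradient norms.

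## 6 Limitations

The results concern linearized dynamics and second moments. We do not treat almost-sure stability or the question of which representative training reaches. The lower bounds are worst-case constructions with nearly parallel inputs in dimension $n+1$, and typical data may behave much better. The cube-root bound uses the two-layer structure, and we do not know the optimal exponent for deeper networks on normalized inputs. A polylogarithmic gap remains between our upper and lower bounds.

## A Proofs

### A.1 Proof of Prop. 1

The map $\mathcal TY=\mathbb E[M_IYM_I]$ is self-adjoint on symmetric matrices and preserves positive semidefiniteness. It satisfies $\mathcal T^k(\xi_0\xi_0^\top)=\mathbb E\,\xi_k\xi_k^\top$. The matrices $\xi_0\xi_0^\top$ span the symmetric matrices, so mean-square stability holds exactly when the spectrum of $\mathcal T$ lies in $[-1,1]$.

Splitting $Y$ into its positive and negative parts gives $|\langle Y,\mathcal TY\rangle|\le\langle|Y|,\mathcal T|Y|\rangle$. The spectral condition is therefore equivalent to $\langle Y,\mathcal TY\rangle\le\mathrm{Tr}\,Y^2$ for all symmetric $Y$. Both equivalences now follow from
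$$
\langle Y,\mathcal TY\rangle=\mathrm{Tr}\,Y^2-2\eta\,\mathrm{Tr}(HY^2)+\eta^2\,\mathbb E\,\mathrm{Tr}(A_IYA_IY),
\qquad
\mathbb EM_I^2=\mathrm{Id}-2\eta H+\eta^2\,\mathbb EA_I^2 .
$$

Independence within a batch gives
$$
\mathbb E\,\mathrm{Tr}(A_IYA_IY)=\Bigl(1-\frac1B\Bigr)\mathrm{Tr}(HYHY)+\frac1{nB}\sum_i(a_i^\top Ya_i)^2, \tag{5}
$$
$$
\mathbb EA_I^2=\Bigl(1-\frac1B\Bigr)H^2+\frac1{nB}\sum_i\|a_i\|^2a_ia_i^\top. \tag{6}
$$
Since $0\le\mathrm{Tr}(HYHY)\le\lambda\,\mathrm{Tr}(HY^2)$, (5) yields $S_1/B\le S_B\le\lambda+S_1/B$. Equation (6) yields the upper bound on $U_B$. The inequality $\mathrm{Tr}(A_IYA_IY)\le\mathrm{Tr}(A_I^2Y^2)$ gives $S_B\le U_B$. Taking $Y=\mathrm{Id}$ in (3) and applying Cauchy–Schwarz gives $\mathrm{Tr}\,H\le S_1$.

Finally, let $\xi$ be a unit vector and $h=\xi^\top H\xi$. Taking $Y=\xi\xi^\top$ in (2) gives
$$
h^2+\frac1{nB}\sum_i\bigl(\langle a_i,\xi\rangle^2-h\bigr)^2\le S_B\,h. \tag{7}
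$$
Hence $\lambda\le S_B$. ∎

### A.2 Proofs of Thm. 1 and Cor. 1

All quantities are evaluated at $\theta$ unless stated otherwise. Put
$$
s_{ir}=\|a_{ir}\|^2,\qquad T_r=\frac1n\sum_is_{ir},\qquad \nu_r=v_r^2\rho^2,\qquad \gamma_r=\min\{1,\ T_r/\nu_r\}.
$$
By (1), each $s_{ir}$ is either zero or at least $\nu_r$. Also $\sum_rT_r=\mathrm{Tr}\,H\le S_1$.

*Step 1: a bound on partial sums.* We claim that for every sample $i$ and every $\tau>0$,
$$
F_i(\tau):=\sum_{r:\,\gamma_r\le\tau}s_{ir}\le S_1\sqrt{n\tau}. \tag{8}
$$
Assume $F_i(\tau)>0$. Let $\xi$ be the normalized projection of $a_i$ onto the blocks with $\gamma_r\le\tau$, so that $\langle a_i,\xi\rangle^2=F_i(\tau)$. Taking $Y=\xi\xi^\top$ in (3) gives $F_i(\tau)^2\le nS_1\,\xi^\top H\xi$. It remains to show $\xi^\top H\xi\le S_1\tau$.

For $\tau\ge1$, this follows from $\mathrm{Tr}\,H\le S_1$. For $\tau<1$, let $Y$ act on block $r$ as the scalar $\|\xi_r\|/\sqrt{\nu_r}$. For every sample $l$,
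$$
|\langle a_l,\xi\rangle|\le\sum_r\|\xi_r\|\sqrt{s_{lr}}\le\sum_r\frac{\|\xi_r\|}{\sqrt{\nu_r}}\,s_{lr}=a_l^\top Ya_l .
$$
Every block in the support of $\xi$ has $T_r/\nu_r=\gamma_r\le\tau$. So (3) gives
$$
\xi^\top H\xi\le S_1\sum_r\|\xi_r\|^2\,T_r/\nu_r\le S_1\tau,
$$
which proves (8).

*Step 2: the rescaling.* Let $\tau_0=\chi/\kappa$ and $t_r=\min\{1,\tau_0/\gamma_r\}$. Since $\gamma_r\le1\le\chi$, we have $t_r\in[\kappa^{-1},1]$. By (1),
$$
\|a_i(t\cdot\theta)\|^2\le\sum_rt_rs_{ir}+\sum_{r:\,t_r<1}\frac{\chi\nu_r}{t_r}.
$$
Each term of the second sum equals $\kappa\nu_r\gamma_r\le\kappa T_r$, so that sum is at most $\kappa S_1$. For the first sum, write $t_r=\int_{\tau_0}^\infty\mathbf 1[\gamma_r\le\tau]\,\tau_0\tau^{-2}\,d\tau$. Then (8) gives
$$
\sum_rt_rs_{ir}=\int_{\tau_0}^\infty F_i(\tau)\,\frac{\tau_0}{\tau^2}\,d\tau\le2S_1\sqrt{n\tau_0}=2\kappa S_1 .
$$
Hence $R(t\cdot\theta)\le3\kappa S_1$. Moreover, $H(t\cdot\theta)=DHD$ for a diagonal matrix $D$ with entries $t_r^{\pm1/2}$, so $\lambda(t\cdot\theta)\le\kappa\lambda$. This proves Thm. 1.

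*Step 3: the corollary.* Write $t\cdot\theta=(v',W')$. Then $\nabla_xf_\theta(x_i)=W'^\top g$, where $g_r=v_r'\,\mathbf 1[w_r^\top x_i>0]$. By (1), $\|g\|^2\rho^2\le R(t\cdot\theta)\le3\kappa S_1$. Since all $t_r\le1$, we have $\|W'\|_{\rm op}\le\|W\|_{\rm op}$. Stability gives $S_1\le BS_B\le2B/\eta$, and the claim follows. ∎

### A.3 Proof of Thm. 2

*Comparison.* By (4), $S^Q\le U^Q$. Fix any representative $\theta$. With $t$ from Thm. 1, (4) gives
$$
U_B(t\cdot\theta)\le\kappa\lambda(\theta)+3\kappa S_1(\theta)/B\le4\kappa S_B(\theta).
$$
Next, apply (7) with $\xi$ in the direction of a longest gradient. This gives $(R-h)^2\le nB\,h(S_B-h)\le nBS_B^2/4$, and so $R\le(1+\frac12\sqrt{nB})S_B$. By (4),
$$
U_B(\theta)\le\bigl(1+\tfrac12\sqrt{n/B}\bigr)S_B(\theta).
$$
Taking the infimum over representatives proves the comparison.

*Convexity.* By (1), the $n\times n$ Gram matrix of the gradients at $t\cdot\theta$ has the form
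$$
K(t)=\sum_r\bigl(t_rK_r^++t_r^{-1}K_r^-\bigr),
$$
where the $K_r^\pm$ are nonzero and positive semidefinite. Its range $V$ is the sum of the ranges of the $K_r^\pm$, so it does not depend on $t$. Substituting $\phi=(\langle a_i,\xi\rangle)_i$ in (2) and (6) gives
$$
U_B(t\cdot\theta)=\max_{\phi\in V,\ \|\phi\|=1}\ \Bigl[\frac{1-1/B}{n}\,\phi^\top K(t)\phi+\frac1B\sum_iK_{ii}(t)\phi_i^2\Bigr]. \tag{9}
$$
For fixed $\phi$, the bracket is a nonnegative combination of the functions $t_r^{\pm1}$. This proves both convexity claims.

*Computation.* By Prop. 1 and (9), $\mathrm{Tr}\,K(t)/(nB)\le U_B(t\cdot\theta)\le\mathrm{Tr}\,K(t)$. The minimum is therefore attained in the box
$$
t_r^{\pm1}\,\mathrm{Tr}\,K_r^\pm\le nB\,\mathrm{Tr}\,K(\mathbf 1),\qquad r=1,\dots,m,
$$
and it is at least $\min_\pm\mathrm{Tr}\,K_1^\pm/(nB)$. The box, this lower bound, and a Lipschitz constant on the box all have polynomial bit length. For rational $t$, (9) is a symmetric generalized eigenvalue problem with rational entries.

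The ellipsoid method minimizes an efficiently evaluable convex Lipschitz function over such a box to additive error $\epsilon$, in time polynomial in the bit lengths and $\log(1/\epsilon)$ [8, Ch. 4]. We thus obtain $t$ with $U_B(t\cdot\theta)\le\frac54U^Q\le5\Gamma S^Q$. ∎

### A.4 Proof of Prop. 2

By (1), the trace has a unique minimizer $\theta_\flat$ on the orbit, and $\mathrm{Tr}\,H(t\cdot\theta_\flat)=\sum_rc_r(t_r+t_r^{-1})$ for some $c_r>0$. This expression is invariant under $t\mapsto t^{-1}$.

Let $\theta=t\cdot\theta_\flat$, so that $a_i(\theta)=Da_i(\theta_\flat)$ with $D$ diagonal. Apply (2) at $\theta$ with $Y=D^{-2}$:
$$
\mathbb E\,\mathrm{Tr}\,A_I(\theta_\flat)^2\le S_B(\theta)\,\mathrm{Tr}\,H(t^{-1}\cdot\theta_\flat)=S_B(\theta)\,\mathrm{Tr}\,H(\theta)\le B\,S_B(\theta)^2 .
$$
By (5), the left side is at least $(1-\frac1B)\lambda(\theta_\flat)^2+R(\theta_\flat)^2/(nB)$. By (4) and Cauchy–Schwarz,
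$$
S_B(\theta_\flat)\le\Bigl(1-\frac1B+\frac nB\Bigr)^{1/2}\sqrt B\,S_B(\theta)=\sqrt{n+B-1}\,S_B(\theta).
$$

For the example, take $x_i=e_i$, $v=1$ and $w=(1,\frac1n,\dots,\frac1n)$, so that $\|w\|^2\le\frac54$. Then $K(t)=t\,ww^\top+t^{-1}\mathrm{Id}$. At $t=1$, (4) gives $U^Q\le3/n+2/B\le5/B$. The trace is minimized at $t=\sqrt n/\|w\|$. At that point, let $Y$ in (3) be the projection onto the $v$-coordinate. This gives $S_1\ge t/\|w\|^2\ge\frac57\sqrt n$. Hence $S_B(\theta_\flat)\ge5\sqrt n/(7B)$. ∎

### A.5 Proof of Thm. 3

**Parameters.** Let $J$ be the largest integer with $4JP\,16^J<\Gamma^2$. Then $1\le J\le\ell-1$. Put $\Lambda=4^J$. Maximality of $J$ gives
$$
\Lambda\ge\frac{\Gamma}{8\sqrt{(J+1)P}}. \tag{10}
$$
Let $z^2$ be the largest power of $4$ not exceeding $\min\{\chi,\Lambda\}$. Let $q$ be the least power of $4$ with
$$
z^2q\ge\Lambda^3,\qquad q\ge B\Lambda^2. \tag{11}
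$$
Either $z^2=\Lambda$ or $z^2>\chi/4$, and $\Lambda^3/z^2$ is a power of $4$. Hence
$$
q\le4\max\{\Lambda^3/\chi,\ B\Lambda^2\}\le4n(\Lambda/\Gamma)^2,
$$
and so $J(N+1)q<n$. For $1\le j\le J$, define
$$
L=B\Lambda,\qquad \delta=\frac1{20P\Lambda},\qquad k=\frac{\sqrt q}z,\qquad k_j=2^{j-J}k,\qquad \omega_j=\frac L{(zk_j)^2}.
$$
Since $z^2\Lambda\le q$, each $k_j$ is an integer power of two dividing both $k$ and $q$. By (11),
$$
\omega_j=4^{-j}\,\frac{B\Lambda^2}q\le4^{-j},\qquad \frac L{z^2k_j}=2^{-j}\,\frac{B\Lambda^{3/2}}{z\sqrt q}\le B. \tag{12}
$$

**Samples.** There is one special sample, indexed by $0$. For each *level* $j\in\{1,\dots,J\}$ and each $u\in\{0,\dots,N\}$, there is a class $C_{j,u}$ of $q$ samples. Split $C_{j,0}$ into $k_j$ equal groups, numbered modulo $k_j$. All remaining samples are padding.

In $\mathbb R^{n+1}$, with orthonormal basis $e_*,(e_i)_i$, put
$$
x_i=z_i(e_*+\delta e_i),\qquad z_0=z,\qquad z_i=1\ \ (i\neq0).
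$$
These inputs are linearly independent, and their squared norms are within ratio $z^2\le\chi$.

**Units.** A set $E$ of samples, a profile $h:E\to(0,1]$ and a weight $\omega>0$ define the unit
$$
v=\sqrt\omega,\qquad w=\frac{\sqrt\omega}\delta\Bigl(\sum_{i\in E}h(i)e_i-\sum_{i\notin E}e_i\Bigr).
$$
It is active exactly on $E$. The network $\theta$ has the following units.

| Unit | Active set $E$ | Profile $h$ | Weight $\omega$ |
|---|---|---|---|
| link $r=1,\dots,k$ | sample $0$, and group $r \bmod k_j$ of $C_{j,0}$ for every $j$ | $1$ | $L/(z^2k)$ |
| variable $u$, level $j$ | $C_{j,0}\cup C_{j,u}$ | $\delta$ on $C_{j,0}$, $1$ on $C_{j,u}$ | $\omega_j$ |
| clause $\mathcal C$, level $j$ | $C_{j,0}\cup\bigcup_{u\in\mathcal C}C_{j,u}$ | $1$ | $\omega_j$ |
| padding, if needed | all padding samples | $1$ | $1$ |

The labels are $y_i=f_\theta(x_i)$. The representative with all $v_r=1$ is rational, and it is the output of the reduction. Rescalings below are measured from $\theta$.

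By (1), for any coefficients $c_i$, the gradients at $t\cdot\theta$ satisfy
$$
\Bigl\|\sum_ic_ia_i\Bigr\|^2=\sum_r\omega^{(r)}\Bigl[t_r\Bigl(\sum_{i\in E_r}c_iz_ih_r(i)\Bigr)^2+\frac1{t_r}\Bigl(\sum_{i\in E_r}c_iz_i\Bigr)^2\Bigr]+\mathrm{Err}. \tag{13}
$$
Here $r$ runs over all units, $(E_r,h_r,\omega^{(r)})$ are the data of unit $r$, and
$$
0\le\mathrm{Err}=\delta^2\sum_r\frac{\omega^{(r)}}{t_r}\sum_{i\in E_r}c_i^2z_i^2\le\delta^2\sum_ic_i^2\|a_i\|^2 .
$$
Call the $r$-th summand in (13) the *cost* of unit $r$. Put $\mu_{j,u}=(zk_j)^{-1}\sum_{i\in C_{j,u}}c_i$. At level $j$, variable and clause units have the respective costs
$$
L\bigl[t_r(\delta\mu_{j,0}+\mu_{j,u})^2+t_r^{-1}(\mu_{j,0}+\mu_{j,u})^2\bigr],
\qquad
L(t_r+t_r^{-1})\Bigl(\mu_{j,0}+\sum_{u\in\mathcal C}\mu_{j,u}\Bigr)^2. \tag{14}
$$

**The unsatisfiable case.** Fix any $t$. Let $b=\sum_ic_ia_i$, with $c_0=1$, be the component of $a_0$ orthogonal to all other gradients. Taking $Y=bb^\top$ in (3) gives $S_1\ge\|b\|^2$.

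The average of $\sum_{i\in E_r}c_iz_i$ over the link units is $z(1+\sum_j\mu_{j,0})$. By Jensen's inequality and $t_r+t_r^{-1}\ge2$, these units cost at least $2L(1+\sum_j\mu_{j,0})^2$ in total.

We claim that the variable and clause units of level $j$ cost at least $L\mu_{j,0}^2/8$. Assume $\mu_{j,0}\neq0$ and put $p_u=-\mu_{j,u}/\mu_{j,0}$. There are two cases.

- Suppose some $p_u$ is at distance more than $1/5$ from $\{0,1\}$. By the AM–GM inequality, its variable unit costs at least $2L\mu_{j,0}^2\,|p_u-\delta|\,|p_u-1|$. Since $\delta\le1/20$, both absolute values are at least $3/20$, and one is at least $19/40$. Their product exceeds $1/16$.
- Otherwise, round each $p_u$ to $\{0,1\}$. The resulting assignment violates some clause $\mathcal C$, so $|1-\sum_{u\in\mathcal C}p_u|\ge2/5$. That clause unit costs at least $\frac8{25}L\mu_{j,0}^2$.

This proves the claim. By Cauchy–Schwarz,
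$$
\|b\|^2\ge\frac L8\Bigl[\Bigl(1+\sum_j\mu_{j,0}\Bigr)^2+\sum_j\mu_{j,0}^2\Bigr]\ge\frac L{8(J+1)} .
$$
Therefore
$$
S_B(t\cdot\theta)\ge\frac{\Lambda}{8(J+1)}. \tag{15}
$$
Since $t$ was arbitrary, (10) gives the stated lower bound on $S^Q$.

**The satisfiable case.** Let $\sigma\in\{0,1\}^N$ satisfy $\Phi$. For the unit of variable $u$ at level $j$, choose
$$
t_r=4^{-j}\ \text{ if }\sigma_u=1,\qquad t_r=4^{j}\ \text{ if }\sigma_u=0. \tag{16}
$$
Put $t_r=1$ for all other units.

*Step 1: gradient norms and the top eigenvalue.* By (12), each non-link unit contributes at most $3$ to any $\|a_i\|^2$. A sample in $C_{j,0}$ activates $k/k_j$ link units, which together contribute at most $3L/(z^2k_j)\le3B$. Thus
$$
\|a_0\|^2\le3L,\qquad \|a_i\|^2\le3B+3P\quad(i\ne0). \tag{17}
$$
Since $H$ is positive semidefinite, $\lambda$ is at most the sum of the top eigenvalues of its link block and its non-link block. The non-link block has trace at most $3P$.

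In the link block, sample $0$ contributes a matrix of norm at most $3L/n\le3$. Different groups of $C_{j,0}$ activate disjoint sets of link units. Level $j$ therefore contributes a block-diagonal matrix, and each of its blocks has trace at most
$$
\frac1n\cdot\frac q{k_j}\cdot\frac{3L}{z^2k_j}\le3\omega_j\le3\cdot4^{-j}.
$$
Summing over levels gives $\lambda\le4+3P$.

*Step 2: approximations of $a_0$.* For $1\le j\le J$, let $b_j=\sum_ic_ia_i$ with
$$
c_0=1,\qquad c_i=-\frac{zk_j}q\ \text{ on }C_{j,0},\qquad c_i=\sigma_u\frac{zk_j}q\ \text{ on }C_{j,u}\ \ (u\ge1),
$$
and $c_i=0$ elsewhere. Then $\mu_{j,0}=-1$, $\mu_{j,u}=\sigma_u$, and
$$
\sum_{i\ne0}c_i^2\le P\,4^{j-J}. \tag{18}
$$
Each group of $C_{j,0}$ has coefficient sum $-z$, so the link units cost nothing. The clause units cost nothing because $\sigma$ satisfies $\Phi$. The padding unit and the units of other levels also cost nothing.

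By (14), (16) and $\delta\le4^{-j}$, each variable unit of level $j$ costs at most $2L\,4^{-j}$. By (17) and (18), $\mathrm{Err}\le\delta^2(3L+3BP+3P^2)\le B$. Hence
$$
\|b_j\|\le\sqrt{2PB}\;2^{J-j}. \tag{19}
$$
Put $b_0=a_0$ and $b_{J+1}=0$. Since $P\ge2$, (19) holds for these indices too.

*Step 3: telescoping.* We use a dyadic decomposition of the kind familiar from real interpolation [3]. Let $Y$ be symmetric and put $Z^2=\sum_i\|Ya_i\|^2$. Then
$$
\|Y(b_j-a_0)\|\le\sqrt P\;2^{j-J}Z,\qquad 0\le j\le J+1. \tag{20}
$$
For $1\le j\le J$, this follows from (18) and Cauchy–Schwarz. The two end cases are immediate. Since $Y$ is symmetric,
$$
a_0^\top Ya_0=\sum_{j=1}^{J+1}(b_{j-1}+b_j)^\top Y(b_{j-1}-b_j).
$$
By (19) and (20), each term has absolute value at most
$$
3\sqrt{2PB}\,2^{J-j}\cdot\tfrac32\sqrt P\,2^{j-J}Z=\tfrac92P\sqrt{2B}\,Z.
$$
For $i\neq0$, we use $(a_i^\top Ya_i)^2\le\|a_i\|^2\|Ya_i\|^2$. Together with (3) and (17), this gives
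$$
S_1\le3B+3P+\tfrac{81}2(J+1)^2P^2B .
$$
Finally, by (4), Step 1, $J\ge1$ and $P\ge2$,
$$
S_B(t\cdot\theta)\le7+6P+\tfrac{81}2(J+1)^2P^2\le42(J+1)^2P^2. \tag{21}
$$
Since $J+1\le\ell$, the proof is complete. ∎

### A.6 Proof of Thm. 4

Part 1 follows from Thm. 2. For the other parts, apply Thm. 3 with $B=\lfloor n^\beta\rfloor$ and $\chi=\lfloor n^\zeta\rfloor$. Then $n^\alpha/2\le\Gamma\le\sqrt n$. The ratio of the two bounds in Thm. 3 is at least
$$
\frac{n^\alpha}{5376\,P^{5/2}(\log_2n)^{7/2}}. \tag{22}
$$
Any approximation with a smaller ratio decides whether $\Phi$ is satisfiable.

For part 2, take $n=P^{\lceil3/\varepsilon\rceil}$. For large $P$, the hypothesis $\Gamma>8\sqrt P$ holds and (22) exceeds $n^{\alpha-\varepsilon}$. The reduction runs in time polynomial in $P$.

For part 3, the Exponential Time Hypothesis implies that 3-SAT has no algorithm subexponential in the number of variables plus clauses [10]. The usual reduction to positive 1-in-3-SAT replaces each variable and clause by a gadget of constant size. So the latter problem has no $2^{o(P)}$-time algorithm.

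Take $n=2^{\lceil P^{9/10}\rceil}$. For large $P$, the hypothesis of Thm. 3 again holds. The denominator of (22) is $O((\log n)^{25/9+7/2})=o(\log^7n)$. A polynomial-time approximation within $n^\alpha/\log^7n$ would therefore decide $\Phi$ in time $2^{O(P^{9/10})}$. ∎

### A.7 Proof of Thm. 5

Use the construction of Appendix A.5 with one variable and no clauses, so that $P=2$. Both assignments are satisfying. By (16), their rescalings are mutually inverse, and both obey (21).

*Part 1.* The inputs are linearly independent and each activates some unit. By (1), the gradients are then linearly independent, so $V=\mathbb R^n$ in (9). Let $\phi$ be the indicator of sample $0$. For every $t$,
$$
U_B(t\cdot\theta)\ge\|a_0\|^2/B\ge2L/B=2\Lambda.
$$
The claim follows from (10) and (21).

*Part 2.* By (14), a variable unit with $t_r=1$ costs at least
$$
L(1-\delta)^2\mu_{j,0}^2/2\ge L\mu_{j,0}^2/8 .
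$$
This is the only property of the levels used in deriving (15). Hence (15) holds at $\theta$ itself. The claim follows from (10) and (21).

*Part 3.* Keep only the level $j=\lceil J/2\rceil$. Delete the units of the other levels, remove their samples from the link units, and treat those samples as padding. One variable unit $r$ remains. The argument of part 2, with a single level, gives $S_B\ge4^J/16$ on the whole hyperplane $\{t_r=1\}$.

Now consider the two rescalings (16), for which $t_r=4^{\pm j}$. Steps 1 and 2 of the satisfiable case are unchanged. Telescoping through the three vectors $a_0,b_j,0$ gives
$$
|a_0^\top Ya_0|\le\|a_0+b_j\|\,\|Y(a_0-b_j)\|+\|b_j\|\,\|Yb_j\|\le2P\sqrt{2B}\,(2^j+2^{J-j})\,Z .
$$
Thus $S_B\le C\,2^J$ at both rescalings, for an absolute constant $C$.

Whenever $32/4^J<\eta\le2/(C\,2^J)$, the stable set contains points on both sides of the hyperplane and none on it. It is therefore disconnected. By (10), the endpoints of this interval have ratio $2^J/(16C)\ge c\,\Gamma^{1/2}\ell^{-1/4}$. ∎
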